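# THE COST OF STALENESS FOR TOKEN-WISE IMPORTANCE SAMPLING IN ASYNCHRONOUS RLVR: A CRITICAL LAG AND A NEAR-OPTIMAL SCHEDULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With full future KL credit, token-wise importance weighting has the correct proximal target at any rollout lag. We determine how long it takes to reach that target. When all tokens are updated together by natural gradient, there is a sharp transition. Let $L$ be the lag in exact proximal rounds and $\beta$ the KL coefficient, and suppose that most token ratios are near one. If $(L+1)/\beta<2\pi$, the target attracts at a rate independent of the response length. If $(L+1)/\beta>2\pi$, convergence can take time proportional to the length, even with tabular policies, binary rewards, and exact updates. We then remove this barrier by changing the order in which tokens are trained. Our *backward sweep* handles any behavior policy. At a staleness of $\ell$ nats it uses $\widetilde O(\ell)$ passes of inverse-polynomial accuracy, whereas response-level importance weights have size $e^{\ell}$. The number of passes does not depend on the response length, and neither a critic nor a product of ratios is needed. Finally, we prove that every method built from bounded regressions on stale responses needs $\widetilde\Omega(\ell)$ such passes, even if it uses both.

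## 1 INTRODUCTION

Asynchronous reinforcement learning with verifiable rewards (RLVR) trains on responses from outdated policies. The exact correction multiplies probability ratios along each response, and its sample cost is exponential in the divergence between the two policies (Chatterjee & Diaconis, 2018). Practical methods keep one ratio per token. Anonymous (2026) justifies this choice: if each token is charged all future log-ratio costs, the proximal optimizer is the only stationary policy, and the tabular population flow converges to it.

That argument is a backward induction over token positions, with constants that depend on the whole tree. It leaves open whether dropping the product removes the exponential cost or moves it into optimization. Nor does it say how much lag is safe when responses contain thousands of tokens.

We answer these questions for the natural-gradient form of the update. Under stale sampling, errors at later tokens enter the credit of earlier tokens at first order. This feedback is damped below a critical lag and can produce growing oscillations above it. Training later tokens first breaks the loop. It suffices to order blocks of tokens that carry a constant amount of staleness, however many tokens they contain.

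**Contributions.** Theorem 1 locates the critical lag at $(L+1)/\beta=2\pi$. Theorem 2 solves a proximal round from any behavior policy, with a number of passes nearly linear in the logarithm of the response-level weight. Corollary 3 gives a reward guarantee whose cost depends on neither lag nor length. Theorem 4 shows that the count in Theorem 2 is optimal up to logarithmic factors. These results count passes of a specified accuracy. They are not sample bounds for a general function class.

## 2 RELATED WORK

**Proximal updates.** Future KL credit is derived by Yao et al. (2026), and its off-policy fixed point rests on soft path consistency (Nachum et al., 2017). Our starting point is the stationary-policy and convergence analysis of Anonymous (2026). Bai et al. (2026) prove a finite-sample guarantee for a group-centered variant in linear logistic models. They require a small aggregate mismatch, and their constants are exponential in it. Cao et al. (2026) bound the error of trajectory-level regression through $\chi^2$ or density-ratio coverage. Song et al. (2026) study how synchronization intervals affect collapse in GRPO. To our knowledge, no earlier result gives a sharp lag threshold for length-independent convergence, or matching bounds on the number of passes.

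**Policy-gradient methods.** Additive off-policy corrections converge when the two policies are close (Harutyunyan et al., 2016), and Tang et al. (2020) relate them to a power series in the policy difference. We control the resolvent behind this series on a complex disc. Retrace and V-trace handle distant policies using a critic and products of truncated ratios (Munos et al., 2016; Espeholt et al., 2018). Backward training is classical (Bagnell et al., 2003), and recent efficient offline methods also fit one regression per position (Zheng, 2026). Our schedule replaces positions by accumulated staleness.

**Analytical tools.** Bounded-mean-oscillation (BMO) norms, reverse Hölder inequalities, and the reduction of a large problem to small contractive ones come from the theory of exponential martingales and backward stochastic equations (Kazamaki, 1994; Tevzadze, 2008; Delbaen & Tang, 2010). We prove the discrete estimates we need. Our lower-bound model is a conditional version of statistical queries (Kearns, 1998).

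## 3 TOKEN-WISE IMPORTANCE WEIGHTING AND THE CRITICAL LAG

Responses are paths in a finite tree. At history $h$, the policy selects a token $a$, and the next history is drawn from $P(\cdot\mid h,a)$. In *plain generation* that history is $ha$. Random transitions allow for tool calls. A response $\tau$ has at most $T$ tokens and a terminal reward $R\in[0,1]$. The reference $\pi_k$ and the behavior policy $\mu$ have full support and may depend on the whole history. Divergences compare response laws and are averaged over prompts. The proximal objective and its maximizer $\pi_k^*$ satisfy

$$J_k(\nu)=\mathbb E_\nu R-\beta D_{\rm KL}(\nu\|\pi_k),\qquad J_k(\pi_k^*)-J_k(\nu)=\beta D_{\rm KL}(\nu\|\pi_k^*).\tag{1}$$

For a learner $\nu$, the expected future KL advantage and its centered version are

$$q_\nu(h,a)=\mathbb E_\mu\Big[\frac R\beta-\sum_{j\ge i}\log\frac{\nu(a_j\mid h_j)}{\pi_k(a_j\mid h_j)}\,\Big|\,h_i=h,\ a_i=a\Big],\qquad g_\nu(h,a)=q_\nu(h,a)-\sum_b\mu(b\mid h)q_\nu(h,b).\tag{2}$$

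At $h$, the token-wise field of Anonymous (2026, Equation D.17) equals $\beta\,d(h)F_h\,g_\nu(h,\cdot)$. Here $d(h)$ is the behavior occupancy and $F_h$ is the softmax Fisher matrix. The factor $d(h)$ is exponentially small on most of a branching tree, even for fresh data, so it obscures the effect of staleness.

Natural-gradient preconditioning (Kakade, 2001) removes the prefactor. Equivalently, one regresses the sampled advantage on the policy scores, weighting each token by its own ratio $\nu/\mu$. We call one evaluation of $g_\nu$ a **pass**. The *simultaneous flow* moves the logits at all histories together:

$$\dot x_t=g_{\nu_t}.\tag{3}$$

Logit perturbations are centered so that $\sum_a\mu(a\mid h)x(h,a)=0$. We measure them, and hence distances between policies, in the BMO norm

$$\|x\|=\max\Big\{\max_{h,a}|x(h,a)|,\ \max_h\mathbb E_\mu\Big[\sum_{j\ge i}|x(h_j,a_j)|^2\,\Big|\,h_i=h\Big]^{1/2}\Big\}.\tag{4}$$

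Our first result uses two conditions.

**(S1) Response-level staleness.** For each prompt, $\log(\pi_k^*(\tau)/\mu(\tau))$ lies in an interval of length $c$.

**(S2) Small token-level mismatch.** At all but $m$ histories of each response, $|\pi_k^*(a\mid h)/\mu(a\mid h)-1|\le\eta$ for every token $a$.

In plain generation, suppose $\pi_k$ is obtained from $\mu$ by $L$ exact proximal rounds. Then $\pi_k^*\propto\mu\,e^{(L+1)R/\beta}$, so (S1) holds with $c=(L+1)/\beta$. The exceptions in (S2) allow for decisive tokens, such as a final answer.

**Theorem 1 (The critical lag).**

*(a) Let $0<c<2\pi$. There is $\eta>0$ such that, for each $m$, there are constants $r,\kappa,C,\beta_0>0$ depending only on $(c,m)$ with the following property. On every instance satisfying (S1)–(S2), the flow (3) started within $r$ of $\pi_k^*$ obeys*

$$D_{\rm KL}(\nu_t\|\pi_k^*)\le Ce^{-\kappa t}\qquad(t\ge0).$$

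*If $\beta\ge\beta_0$, the same holds for every start within $r$ of $\pi_k$.*

*(b) Let $c=(L+1)/\beta>2\pi$ and $\eta>0$. There are $\kappa,\epsilon_0>0$ depending only on $(c,\eta)$ with the following property. For every large $T$, there is a plain-generation instance with binary tokens, binary rewards, and a lag of $L$ exact rounds that satisfies (S1)–(S2) with $m=1$. On this instance, some start within $e^{-\kappa T}$ of $\pi_k$ has*

$$D_{\rm KL}(\nu_t\|\pi_k^*)\ge\epsilon_0\quad\text{at some time }t\ge\kappa T.$$

*The same is true of some start within $e^{-\kappa T}$ of $\pi_k^*$.*

Appendix B gives the proof. It also shows that time $O(T+\log(1/\epsilon))$ always suffices for error $\epsilon$ from a bounded initial logit error. The order in (b) is therefore exact.

**Remark.** The constant can be understood as follows. An oscillating error propagates backward under a complex mixture $(1-\lambda)\mu+\lambda\pi_k^*$, and the worst mixture has $\lambda=(1+\mathrm i)/2$. Its modulus grows at rate $1/8$ per unit of accumulated log-ratio variance. A driftless walk survives in an interval of length $c$ with probability decaying at rate $\pi^2/(2c^2)$. These rates agree at $c=2\pi$. The instability involves no sampling noise, and all response-level weights in (b) are at most $e^c$.

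## 4 ALGORITHM

The backward sweep keeps the advantage (2) and adds a mask. Write $H^2(\nu,\mu)(h)=\sum_a(\sqrt{\nu(a\mid h)}-\sqrt{\mu(a\mid h)})^2$ for the squared Hellinger distance between next-token distributions.

**Update recipe.** Choose a number of blocks $N$ and a number of passes per block $M$.

1. **Accumulate staleness along the prefix.** Define the clock $\Lambda(h_i)=\sum_{j\le i}H^2(\pi_k,\mu)(h_j)$.
2. **Form blocks.** Let $B_n=\{h:\lfloor2500\,\Lambda(h)\rfloor=n\}$. Histories with index $n\ge N$ are *frozen* at the reference.
3. **Train the last block first.** Start at $\nu=\pi_k$. For $n=N-1,\dots,0$, repeat $M$ times: estimate $g_\nu$ on $B_n$ and add it to the logits there.
4. **Refresh the reference.** Return the resulting policy $\widehat\pi$.

A pass has *tolerance* $\delta$ if its centered estimation error has norm (4) at most $\delta$. Errors may be adversarial. We have not optimized the constants. Let $W=\pi_k(\tau)/\mu(\tau)$ denote the response-level weight, which the algorithm never forms.

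**Theorem 2 (One round at any staleness).** *Let $\beta\ge64$ and $\epsilon\in(0,1/2]$. Let $\mu$ be any behavior policy, and let $\ell\ge0$ satisfy $\Pr_{\pi_k}(\log W>\ell)\le\epsilon^2$. Run the sweep with*

$$N=\big\lceil2500\,(\ell+4\log(1/\epsilon))\big\rceil,\qquad M=\big\lceil\log_2(1000N/\epsilon)\big\rceil,\qquad\delta\le\frac{\epsilon}{3000N}.$$

*After $NM$ passes, $D_{\rm KL}(\widehat\pi\|\pi_k^*)\le\epsilon$.*

There is no condition on length, vocabulary size, occupancies, or token ratios. By Markov's inequality one may take $\ell=\log\mathbb E_\mu W^2+2\log(1/\epsilon)$. Thus the second moment of the product weight enters both the number of passes and the required accuracy only through its logarithm.

At a lag of $L$ exact rounds in plain generation, one may take $\ell=L/\beta$. For fixed $c$ and $\beta\ge64$, the sweep therefore solves the instances of Theorem 1(b) in $O(\log^2(1/\epsilon))$ passes.

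The condition on $\beta$ limits the size of one round. Repeated rounds give a global guarantee.

**Corollary 3 (Reference refresh at any lag).** *Let $D\ge1$ and $\epsilon\in(0,1/2]$. Run $K=\lceil256D/\epsilon\rceil$ sweeps with $\beta=64$. In round $k$, the behavior policy may be any of $\pi_0,\dots,\pi_k$. For suitable $N$ and $M$, the run uses $O(D^2\epsilon^{-3}\log(D/\epsilon))$ passes of tolerance $\Theta(\epsilon^4/D^2)$, and*

$$\frac1K\sum_{k=1}^K\mathbb E_{\pi_k}R\ \ge\ \mathbb E_{\pi^\circ}R-\epsilon\qquad\text{for every }\pi^\circ\text{ with }D_{\rm KL}(\pi^\circ\|\pi_0)\le D.$$

In particular, the actors need never be refreshed. Both results are proved in Appendix C.

**From theory to practice.** The clock uses full next-token distributions. The tolerance is uniform over histories, so it is an assumption about how the regression generalizes.

This assumption can be met in finite-state problems. Suppose policies, transitions, and rewards depend on a state that includes the position, and every state–token pair has behavior probability at least $d_{\min}$. Replace each clock increment by its maximum over the states at that position, and choose $N$ so that nothing is frozen. The proof still applies, and the learner remains a function of the state. By Hoeffding's inequality, $\mathrm{poly}(T,1/\epsilon,1/d_{\min})$ behavior responses then implement each pass with high probability. Here $d_{\min}$ can be constant while $\mathbb E_\mu W^2$ is exponential in $T$.

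## 5 OPTIMALITY

A *bounded-label method* knows the tree, $\pi_k$, and $\mu$. In each pass it assigns a label in $[0,1]$ to every token of every response. It then receives, at every $(h,a)$, the behavior-conditional mean of that label to within $\delta$.

A label may depend on the response, its reward, and all earlier answers at that response's prefixes, including the answers for unsampled next tokens. Any number of labels may be fitted in parallel. The output policy at $h$ may depend on all answers along the path to $h$.

This model allows fitted value iteration, truncated traces, and rescaled products of ratios. It excludes generating additional continuations from the learner.

**Theorem 4 (Passes times log-precision must cover the staleness).** *Let $\beta\ge1$ and $\delta\in(0,1)$. Suppose the first token is a fair binary choice under both policies, followed by two identical subtrees. Suppose also that $\mu(a\mid h)\ge\mu_{\min}$ everywhere and $\Pr_{\pi_k}(\log W\ge\ell)\ge1/2$. Consider a possibly randomized bounded-label method that makes*

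$$n<\frac{\ell}{\log\big(1/(\delta\mu_{\min})\big)}$$

*passes. For some binary reward and some valid answers, $\mathbb E\,D_{\rm KL}(\widehat\pi\|\pi_k^*)\ge1/(41\beta^2)$.*

Appendix D gives the proof. The sweep belongs to this class. Its labels have range at most $T$, so pointwise accuracy $\delta/(2T^{3/2})$ after rescaling gives tolerance $\delta$. Theorems 2 and 4 therefore agree up to logarithmic factors whenever the median and the upper quantile of $\log W$ are comparable.

For example, take the independent tokens of Anonymous (2026, Proposition D.2), with probabilities $1/2$ under $\mu$ and $1/2+T^{-1/4}$ under $\pi_k$, preceded by a fair token. The product weight has variance $e^{\Theta(\sqrt T)}$, and position-by-position induction takes $T$ passes. For fixed $\beta\ge64$ and small fixed $\epsilon$, the optimal number of passes at inverse-polynomial accuracy is $\widetilde\Theta(\sqrt T)$.

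## 6 CONCLUSION

Token-wise weighting with future KL credit can exchange an exponentially large importance weight for a nearly linear number of passes, and no bounded-label method does substantially better. The order of updates matters. Simultaneous training loses length-independent convergence at $(L+1)/\beta=2\pi$, while a backward sweep retains it at every lag. Two questions remain open: the size of the basin in Theorem 1(a), and the critical constant without (S2). We have not tested the sweep on language models.

## A LENGTH-INDEPENDENT ESTIMATES

Write $u=1/\beta$. In an expectation conditional on $h$, sums and products run over the tokens from $h$ onward. Let $PU(h,a)$ be the mean of $U$ at the next history, and let $(\nu\cdot x)(h)=\sum_a\nu(a\mid h)x(h,a)$. Define

$$\partial U=PU-\mu\cdot PU,\qquad\mathcal Gf(h)=\mathbb E_\mu\Big[\sum_jf(h_j)\,\Big|\,h\Big],\qquad[f]=\max_h\mathcal G|f|(h),\qquad\sigma_x^2=\mu\cdot|x|^2,$$

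with $\mathcal Gf=0$ at terminal histories. Then $\|x\|=\max\{|x|_\infty,[\sigma_x^2]^{1/2}\}$. Restricting $x$ to a set of histories does not increase its norm. We often use $H^2\le D_{\rm KL}$.

The soft value $V$ equals $uR$ at terminal histories and $\log(\pi_k\cdot e^{PV})$ elsewhere. It lies in $[0,u]$, and $\pi_k^*=\pi_ke^{PV-V}$.

For a learner $\nu$, put $v_\nu=\mu\cdot q_\nu$, with terminal value $uR$. Then $g_\nu=Pv_\nu-v_\nu-\log(\nu/\pi_k)$. Backward induction gives $v_{\pi_k^*}=V$, so $g_{\pi_k^*}=0$. Telescoping under any policy $\nu'$ gives

$$\mathbb E_{\nu'}\Big[uR-\sum\log\frac\nu{\pi_k}\,\Big|\,h\Big]=v_\nu(h)+\mathbb E_{\nu'}\Big[\sum g_\nu\,\Big|\,h\Big].\tag{A.1}$$

Averaging over prompts and subtracting the case $\nu'=\nu$ yields

$$uJ_k(\nu')-uJ_k(\nu)=(\mathbb E_{\nu'}-\mathbb E_\nu)\sum g_\nu-D_{\rm KL}(\nu'\|\nu).\tag{A.2}$$

Finally, let $\nu\propto\nu_0e^x$ with $x$ centered, and put $A(x)=\log(\nu_0\cdot e^x)$. Then $v_\nu=v_{\nu_0}+\mathcal GA(x)$, so

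$$g_\nu=g_{\nu_0}-x+\partial\mathcal GA(x).\tag{A.3}$$

**Lemma A.1.** *Let $x$ and $b$ be centered. All functions may be complex.*

*(i) If $U=\mu\cdot PU+f$ at nonterminal histories, then*
$$\|\partial U\|\le\max\big\{2|U|_\infty,\ (|U|_\infty^2+2|U|_\infty[f])^{1/2}\big\}.$$
*In particular, $\|\partial\mathcal Gf\|\le2[f]$.*

*(ii) If $[\mathbf 1_BH^2(\nu,\mu)]\le\gamma^2$ for a set of histories $B$, then $[\mathbf 1_B(\nu-\mu)\cdot x]\le(2\gamma+\gamma^2)\|x\|$.*

*(iii) For integers $n\ge0$, the sum $S=\sum x$ satisfies $\Pr_\mu(|S|>3n\|x\|\mid h)\le4^{-n}$. For every policy $\nu$,*
$$|\mathbb E_\nu S|\le5\|x\|\,(2+D_{\rm KL}(\nu\|\mu)).$$

*(iv) Let $\nu$ be complex token weights that sum to one at each history, and put $U(h)=\mathbb E_\nu[\sum b\mid h]$. Then $y=b+\partial U$ satisfies $U=\mathcal G((\nu-\mu)\cdot y)$.*

*Proof.* (i) The pointwise bound is immediate. For the next history $h'$,
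$$\mathbb E_\mu[|U(h')|^2\mid h]\ge\mu\cdot|PU|^2=|U-f|^2+\sigma^2_{\partial U}\ge|U|^2-2|U|_\infty|f|+\sigma_{\partial U}^2.$$
Sum along the continuation.

(ii) Write $\nu-\mu=2\sqrt\mu(\sqrt\nu-\sqrt\mu)+(\sqrt\nu-\sqrt\mu)^2$. This gives $|(\nu-\mu)\cdot x|\le2H\sigma_x+H^2|x|_\infty$. Sum and apply Cauchy–Schwarz.

(iii) Take $\|x\|=1$. The partial sums form a martingale with increments of size at most one. From any history, Kolmogorov's inequality bounds the probability of moving a distance $2$ by $1/4$. At the first such move, the distance is at most $3$. Restarting $n$ times gives the tail bound. Hence
$$\mathbb E_\mu e^{|S|/5}\le\sum_{n\ge0}e^{3(n+1)/5}4^{-n}<e^2.$$
Now use the Gibbs inequality $\mathbb E_\nu Y\le D_{\rm KL}(\nu\|\mu)+\log\mathbb E_\mu e^Y$.

(iv) We have $U=\nu\cdot(b+PU)=\mu\cdot PU+\nu\cdot y$ and $\mu\cdot y=0$. Iterate this recursion. □

## B THE CRITICAL LAG

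Write the learner as $\nu\propto\pi_k^*e^x$. By (A.3), the flow is

$$\dot x=-x+\partial\mathcal GA^*(x),\qquad A^*(x)=\log(\pi_k^*\cdot e^x).\tag{B.1}$$

Its linearization is $\mathcal L-I$, where $\mathcal Lx=\partial\mathcal G((\pi_k^*-\mu)\cdot x)$.

### B.1 Convergence below the threshold

*Proof of Theorem 1(a).* Constants depend only on $(c,m)$. Let $w=\pi_k^*/\mu$ be the token ratio. The product of these ratios before $h$ is the behavior-conditional mean of the full product. By (S1), its logarithm can be shifted by a prompt-dependent constant to give a function $Y(h)\in[-c/2,c/2]$. Consequently $w\le e^c$ and
$$[H^2(\pi_k^*,\mu)]\le\max_h\mathbb E_\mu\Big[-\sum\log w\,\Big|\,h\Big]\le c.$$
Lemma A.1(i)–(ii) gives $[(\pi_k^*-\mu)\cdot x]\le C\|x\|$ and $\|\mathcal L\|\le C$.

**Step 1: bound a moment of the complex mixture.** Let $\lambda=\lambda_1+\mathrm i\lambda_2$ lie in the disc $\Omega=\{|\lambda-1/2|\le1/2\}$. Since $c<2\pi$, we can fix $\omega$ with $1/2<\omega<\pi/c$. The function
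$$\phi(Y)=e^{(1/2-\lambda_1)Y}\cos(\omega Y)$$
is bounded above and away from zero on $[-c/2,c/2]$, uniformly over $\Omega$. For real $z$, put
$$\chi(z)=|1+\lambda z|^p\,\phi(Y+\log(1+z)).$$
At $p=1$, the expansion $|1+\lambda z|=1+\lambda_1z+\lambda_2^2z^2/2+O(z^3)$ gives

$$\chi''(0)=\phi''+(2\lambda_1-1)\phi'+\lambda_2^2\phi=\big(\lambda_2^2-(\lambda_1-\tfrac12)^2-\omega^2\big)\phi\le(\tfrac14-\omega^2)\phi<0.$$

By compactness, there are $p>1$ and $\eta>0$ such that $\chi$ is concave on $[-\eta,\eta]$ for all these $\lambda$ and $Y$.

Apply this to $z=w-1$, which has behavior mean zero. At a nonexceptional history, Jensen's inequality gives $\mu\cdot\chi(w-1)\le\phi(Y)$. At an exceptional history, the same inequality holds up to a constant factor. Each response has at most $m$ exceptions, so iteration yields

$$\mathbb E_\mu[|Z|^p\mid h]\le C,\qquad Z=\prod\big(1+\lambda(w-1)\big).\tag{B.2}$$

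**Step 2: bound the resolvent.** Given a centered $b$, apply Lemma A.1(iv) with weights $\mu+\lambda(\pi_k^*-\mu)$. The resulting $y=b+\partial U$ solves $(I-\lambda\mathcal L)y=b$, and $U(h)=\mathbb E_\mu[Z\sum b\mid h]$.

Hölder's inequality, (B.2), and the tail bound in Lemma A.1(iii) give $|U|_\infty\le C\|b\|$. Lemma A.1(i), with $f=\lambda(\pi_k^*-\mu)\cdot y$, then gives
$$\|y\|\le C\|b\|+C\sqrt{\|b\|\,\|y\|}.$$
Thus $\|(I-\lambda\mathcal L)^{-1}\|\le C_1$ on $\Omega$, for some $C_1\ge1$.

**Step 3: obtain linear decay.** If $\operatorname{Re}s\ge0$, then $1/(1+s)\in\Omega$, so $\|(s+1-\mathcal L)^{-1}\|\le C_1$. A Neumann series extends this bound, with constant $2C_1$, to $\operatorname{Re}s\ge-2\kappa$, where $\kappa=1/(4C_1)$. The resolvent also has norm at most one when $|s+1|=\|\mathcal L\|+1$. Integrating around the boundary of
$$\{s:\ |s+1|\le\|\mathcal L\|+1,\ \operatorname{Re}s\le-2\kappa\}$$
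gives $\|e^{t(\mathcal L-I)}\|\le C_2e^{-2\kappa t}$.

**Step 4: control the nonlinear term.** If $|x|_\infty\le1$, then

$$0\le A^*(x)-\pi_k^*\cdot x\le\pi_k^*\cdot x^2\le e^c\sigma_x^2.\tag{B.3}$$

The nonlinear part of (B.1) therefore has norm at most $2e^c\|x\|^2$. As long as $\|x_t\|\le\min\{1,\kappa/(2e^cC_2)\}$, variation of constants and Gronwall's inequality give $\|x_t\|\le C_2e^{-\kappa t}\|x_0\|$. For small $\|x_0\|$, this condition never fails.

Put $\mathcal K=D_{\rm KL}(\nu_t\|\pi_k^*)$. By (S1), $D_{\rm KL}(\pi_k^*\|\mu)\le c$ and $D_{\rm KL}(\nu_t\|\mu)\le c+\mathcal K$. Equation (A.2) and Lemma A.1(iii) give
$$\mathcal K\le5\|g_{\nu_t}\|(4+2c+\mathcal K).$$
Since $\|g_{\nu_t}\|\le C\|x_t\|$, we obtain $\mathcal K\le Ce^{-\kappa t}$ for small $\|x_0\|$.

**Step 5: place the reference in the basin.** The reference has logits $\bar x=-\partial V$, and $V=\mu\cdot PV-A^*(\bar x)$. For $u\le1$ we have $|\bar x|_\infty\le1$. Lemma A.1(i) and (B.3) give
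$$\|\bar x\|^2\le4u^2+2u\big(C\|\bar x\|+e^c\|\bar x\|^2\big).$$
Hence $\|\bar x\|\le Cu$ for small $u$. Increasing $\beta_0$ and decreasing $r$ completes the proof. □

### B.2 Instability above the threshold

*Proof of Theorem 1(b).*

**Step 1: construct the instance.** Fix an integer $n\ge3$, and put $d=c/n$ and $p=1/(1+e^d)$. The tokens move a counter up or down, starting from $1$. The response ends with reward $0$ when the counter reaches $0$, and with reward $1$ when it reaches $n$. The behavior policy moves up with probability $p$.

If the counter is at $j\in\{1,\dots,n-1\}$ after $T-1$ tokens, one last token decides the reward. Its behavior probability of success is $(e^{dj}-1)/(e^c-1)$.

The process $e^{dj}$ is a behavior martingale, so $\mathbb E_\mu[e^{cR}\mid h]=e^{dj}$ at every depth. Set $\pi_k\propto\mu e^{LR/\beta}$. Its counter moves depend only on $j$ and do not depend on $T$. The target $\pi_k^*\propto\mu e^{cR}$ moves up with probability $1-p$, and its counter-token ratios are $e^{\pm d}$. For large $n$, conditions (S1)–(S2) hold with $m=1$.

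**Step 2: find a growing mode.** First remove the length limit. Let $z_j$ be the learner's log odds of moving up at $j$, minus those of the target. Equation (B.1) becomes

$$\dot z_j=-z_j+\Phi_{j+1}-\Phi_{j-1},\qquad\Phi_j=\alpha(z_j)+p\Phi_{j+1}+(1-p)\Phi_{j-1},\qquad\Phi_0=\Phi_n=0,\tag{B.4}$$

where $\alpha(z)=\log((1-p)e^z+p)-pz$. Since $|\alpha'|\le1$, this smooth system has a global Lipschitz constant $K_0$. Also $\alpha'(0)=1-2p=\tanh(d/2)$. Set

$$\zeta=e^{2\pi\mathrm i/n},\qquad\vartheta=\frac{\tan(\pi/n)}{\tanh(c/(2n))},\qquad\lambda=\frac{1-\mathrm i\vartheta}2.$$

Then $p_\lambda:=p+\lambda(1-2p)=1/(1+\zeta)$. The sequence $\Phi_j=\zeta^j-1$ vanishes at both endpoints and satisfies $\Phi_j=p_\lambda\Phi_{j+1}+(1-p_\lambda)\Phi_{j-1}$. Hence $z_j=\lambda(\Phi_{j+1}-\Phi_{j-1})$ is a nonzero eigenvector of the linearization of (B.4). Its eigenvalue is $1/\lambda-1$, and

$$\operatorname{Re}(1/\lambda-1)=\frac{1-\vartheta^2}{1+\vartheta^2}.$$

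As $n\to\infty$, $\vartheta\to2\pi/c<1$. Fix $n$ large enough that this real part is positive. Constants below may depend on $(c,n)$.

**Step 3: restore the length limit.** Initialize the finite tree with the same bounded vector $z(0)$ at every depth $i\le T-2$. Initialize its last tokens at $\pi_k$ or $\pi_k^*$, according to the desired start. By symmetry, the solution has the form $z_{i,j}(t)$. Compare it with the solution of (B.4).

The behavior walk survives $l$ steps with probability at most $C\gamma^{2l}$, for some $\gamma<1$. Define
$$E(t)=\max_{i\le T-2,\,j}\gamma^i|z_{i,j}(t)-z_j(t)|.$$
The last-token errors decay as $e^{-t}$, and solutions of (B.4) grow at most exponentially. The two versions of $\Phi$ at depth $T-1$ therefore differ by at most $Ce^{K_0t}$. At depth $i+1$, they differ by at most

$$C\sum_{l\ge0}\gamma^{2l}\gamma^{-(i+1+l)}E(t)+C\gamma^{2(T-2-i)}e^{K_0t}\le C\gamma^{-i}\big(E(t)+\gamma^Te^{K_0t}\big).$$

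Since $E(0)=0$, Gronwall's inequality gives $E(t)\le C\gamma^Te^{Ct}$. There is thus $\kappa_1>0$ such that $\sup_{t\le\kappa_1T}E(t)\to0$ as $T\to\infty$.

**Step 4: force a late excursion.** Choose $\sigma>0$ smaller than every positive real part of an eigenvalue of the linearization. After subtracting $\sigma I$, its matrix splits into a nonzero unstable part and a stable part. Subtracting their Lyapunov forms gives a quadratic form $Q$ with two properties. It is positive at some unit vector $v$, and $\dot Q\ge2\sigma Q+|z|^2$ along the linear flow.

By continuity of the Jacobian, there is $\epsilon_1>0$ such that the difference of two solutions of (B.4) satisfies $\dot Q\ge2\sigma Q$ while both lie in the ball $|z|\le\epsilon_1$.

Set
$$t_2=\kappa_1T,\qquad t_1=\frac{\sigma t_2}{2(K_0+\sigma)},\qquad r=e^{-\sigma t_2/4}.$$
Start one solution at the reference, or at the target. Choose a second solution that differs from it by $re^{-K_0t_1}v$ at time $t_1$. Running backward shows that their initial points differ by at most $r$.

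If both stayed in the ball throughout $[t_1,t_2]$, their final separation would be at least a constant times
$$re^{-K_0t_1}e^{\sigma(t_2-t_1)}=e^{\sigma t_2/4}.$$
This is impossible for large $T$. So one of them has $|z(t)|>\epsilon_1$ at some $t\in[t_1,t_2]$.

Every counter value is reachable within $n$ tokens. By Step 3, the finite-tree learner then has a log-odds error bounded away from zero at some history of depth at most $n$. The target law of the first $n+1$ tokens is fixed and has full support. Continuity and data processing therefore give $D_{\rm KL}(\nu_t\|\pi_k^*)\ge\epsilon_0$.

Finally, the expected remaining length is bounded, so the initial perturbation has norm (4) at most $Cr$. Taking $\kappa$ small proves the claim. □

**A matching upper bound.** On any tree, let $o_i$ be the largest oscillation of $x(h,\cdot)$ at depth $i$, and put $X=\max_i5^io_i$. We have $|A^*(x)|\le o_i$ at that depth. The last term of (B.1) thus has oscillation at most $2\sum_{j>i}o_j\le5^{-i}X/2$. Gronwall's inequality gives $X(t)\le e^{-t/2}X(0)$. Since $D_{\rm KL}(\nu_t\|\pi_k^*)\le\sum_io_i$, time $O(T+\log(1/\epsilon))$ suffices from a bounded initial logit error.

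## C THE BACKWARD SWEEP

### C.1 One proximal round

*Proof of Theorem 2.* Put $\xi=2^{-M}+3\delta$, so that $N\xi\le\epsilon/500$. Steps 1–3 use only $N\xi\le1/500$ and $u\le1/64$.

Let $F$ be the event that a response reaches a frozen history. On $F$, define $\widetilde R=\mathbb E_\mu[R\mid h]$, where $h$ is the first frozen history. Off $F$, put $\widetilde R=R$. Replacing $R$ by $\widetilde R$ changes none of the updates and makes $g$ vanish at frozen histories. We use $\widetilde R$ in the definitions of $g$ and $v$ below, and write $\widetilde J_k$ for its objective.

**Step 1: obtain a contraction within one block.** Fix a block $B$, and let $B^\circ$ contain its histories whose parents also lie in $B$. The clock is nondecreasing, so
$$\mathbf 1_B\,\partial\mathcal G(\mathbf 1_Bf)=\mathbf 1_B\,\partial\mathcal G(\mathbf 1_{B^\circ}f),\qquad[\mathbf 1_{B^\circ}H^2(\pi_k,\mu)]\le1/2500.$$
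The mismatch at the first history of a block may be arbitrary.

Call $\nu\propto\pi_ke^x$ *admissible on $B$* if $\|\mathbf 1_Bx\|\le1/16$. The vector $\sqrt\nu$ is the normalization of $\sqrt{\pi_k}e^{x/2}$, and normalization at most doubles the distance to a unit vector. Therefore, on $B$,
$$H(\nu,\mu)\le e^{1/32}\big(2H(\pi_k,\mu)+\sigma_x\big).$$
By Minkowski's inequality, $[\mathbf 1_{B^\circ}H^2(\nu,\mu)]^{1/2}\le e^{1/32}(2/50+1/16)<1/9$. For centered $y$ supported on $B$, Lemma A.1(i)–(ii) now gives

$$[\mathbf 1_{B^\circ}(\nu-\mu)\cdot y]\le\tfrac14\|y\|,\qquad\big\|\mathbf 1_B\,\partial\mathcal G((\nu-\mu)\cdot y)\big\|\le\tfrac12\|y\|.\tag{C.1}$$

**Step 2: change measure within one block.** Let $b$ be centered and supported on $B$, and let $\nu$ be admissible there. Apply Lemma A.1(iv) to the policy that equals $\nu$ on $B$ and $\mu$ elsewhere. By (C.1), $\|\mathbf 1_By\|\le2\|b\|$.

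For $h\in B$, separating the first term of $U(h)$ gives $|U(h)|\le(1+\frac14)\|\mathbf 1_By\|$. Averaging over the points of entry into $B$ shows that, at every history,

$$\Big|\mathbb E_\nu\Big[\sum b\,\Big|\,h\Big]\Big|\le3\|b\|.\tag{C.2}$$

**Step 3: proceed backward through the blocks.** We claim that each completed block is admissible and satisfies $\|\mathbf 1_Bg\|\le\xi$. Subsequent updates preserve both properties, because $g(h,\cdot)$ depends only on the learner at $h$ and its descendants.

Assume the claim for all blocks after $B$, and let $\nu_0$ be the current learner. At a history beyond $B$, the left side of (A.1) is nonnegative for $\nu'=\pi_k$. It is at most $u$ for $\nu'=\nu_0$. Applying (C.2) to each completed block yields

$$-3N\xi\le v_{\nu_0}(h)\le u+3N\xi.\tag{C.3}$$

Thus the errors of different blocks add, without compounding.

On $B$ and before it, $\nu_0=\pi_k$. Hence $v_{\nu_0}$, stopped at the first history that is terminal or beyond $B$, is a behavior martingale with values in the range (C.3). Center it and apply Lemma A.1(i) to obtain $\|\mathbf 1_Bg_{\nu_0}\|\le u+6N\xi$.

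By (A.3), a pass on $B$ maps $x$ to $\Psi(x)+e$, where
$$\Psi(x)=\mathbf 1_B\big(g_{\nu_0}+\partial\mathcal GA(x)\big),\qquad\|e\|\le\delta.$$
The derivative of $A$ in a centered direction $y$ is $(\nu-\mu)\cdot y$. By (C.1), $\Psi$ is therefore $\frac12$-Lipschitz on the ball $\|x\|\le1/16$. Since $u+6N\xi+\delta\le1/32$, the iterates remain in this ball.

The residual $r_t=\Psi(x_t)-x_t$ is the current value of $\mathbf 1_Bg$. It satisfies $\|r_0\|\le1$ and $\|r_{t+1}\|\le\frac12\|r_t\|+\frac32\delta$. Hence $\|r_M\|\le\xi$, which proves the claim. Once all blocks are complete, (C.3) holds at every history for $\widehat\pi$.

**Step 4: compare with the proximal optimizer.** Repeat Step 3 using the exact fixed point in each block. This gives an admissible policy $\widetilde\pi$ with $g_{\widetilde\pi}=0$. By (A.2), it maximizes $\widetilde J_k$. Equations (A.2) and (C.2) also give
$$u\widetilde J_k(\widetilde\pi)-u\widetilde J_k(\widehat\pi)\le6N\xi.$$
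Put $\mathcal K=D_{\rm KL}(\widehat\pi\|\pi_k^*)$. Since $|R-\widetilde R|\le\mathbf 1_F$, Equation (1) implies
$$\mathcal K\le6N\xi+u\,\pi_k^*(F)+u\,\widehat\pi(F).$$
The Hellinger bound gives $\widehat\pi(F)\le2\pi_k^*(F)+2\mathcal K$. Therefore

$$\mathcal K\le7N\xi+\pi_k^*(F)/20.\tag{C.4}$$

**Step 5: bound the frozen mass.** At each history, $\mu\cdot\sqrt{\pi_k/\mu}=1-H^2/2\le e^{-H^2/2}$. Writing $\Lambda(\tau)$ for the final clock, we obtain $\mathbb E_\mu[\sqrt W\,e^{\Lambda(\tau)/2}]\le1$. Hence
$$\pi_k(F)\le\epsilon^2+e^{\ell/2}\,\mathbb E_\mu[\sqrt W\,\mathbf 1_F]\le\epsilon^2+e^{(\ell-N/2500)/2}\le2\epsilon^2.$$

To transfer this bound to $\pi_k^*$, let $\varphi(t)=e^{-t}-e^{-2t}/2$. On $[0,\log2]$, this function is concave and takes values in $[3/8,1/2]$. Jensen's inequality gives
$$\pi_k\cdot\big(e^{2(PV-V)}P\varphi(V)\big)\le e^{-2V}\,\pi_k\cdot\big(e^{PV}-\tfrac12\big)=\varphi(V).$$
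Iterating shows that $\mathbb E_{\pi_k}(\pi_k^*(\tau)/\pi_k(\tau))^2\le4/3$. By Cauchy–Schwarz, $\pi_k^*(F)\le2\epsilon$. Substituting into (C.4) gives $\mathcal K\le\epsilon$. □

### C.2 Outer improvement

*Proof of Corollary 3.* Take $N=\lceil2500K/\epsilon\rceil$, and choose $M$ and $\delta$ so that $N\xi\le\epsilon/(400K)$. These choices give the stated pass count and tolerance. Note that $Ku\ge4D/\epsilon$.

Let $S_k$ be the sum of the final residuals of round $k$ along a response. Those residuals have norm at most $N\xi$. By (A.1) and (C.3), there is a number $\bar v_k\in[-3N\xi,u+3N\xi]$ such that every policy $\nu$ satisfies

$$D_{\rm KL}(\nu\|\pi_k)-D_{\rm KL}(\nu\|\pi_{k+1})=u\,\mathbb E_\nu\widetilde R_k-\bar v_k-\mathbb E_\nu S_k.\tag{C.5}$$

Let $\Gamma$ be the maximum of $D_{\rm KL}(\nu\|\pi_j)$ over $j\le K$ and $\nu\in\{\pi^\circ,\pi_0,\dots,\pi_K\}$. Each behavior policy is one of the $\pi_j$, so Lemma A.1(iii) gives $|\mathbb E_\nu S_k|\le5N\xi(2+\Gamma)$ for these $\nu$. Each such $\nu$ has divergence at most $D$ from some $\pi_j$. Summing (C.5) from that index gives
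$$\Gamma\le D+Ku+KN\xi(13+5\Gamma),$$
and hence $\Gamma\le2Ku$.

The Hellinger triangle inequality gives $\mathbb E_\nu\Lambda(\tau)\le4\Gamma$ in each round. By Markov's inequality, $\nu(F_k)\le4\Gamma\epsilon/K\le\epsilon/8$.

Subtract (C.5) for $\nu=\pi_{k+1}$ from (C.5) for $\nu=\pi^\circ$. Drop the nonpositive term $-D_{\rm KL}(\pi_{k+1}\|\pi_k)$ and sum over rounds. This gives

$$\frac1K\sum_{k=1}^K\big(\mathbb E_{\pi^\circ}R-\mathbb E_{\pi_k}R\big)\le\frac D{Ku}+\frac{10N\xi(2+\Gamma)}u+\frac\epsilon4\le\frac\epsilon4+30KN\xi+\frac\epsilon4\le\epsilon.\qquad\square$$

## D THE LOWER BOUND

*Proof of Theorem 4.* Label the first token by $\pm$, and let $E_0=\{\log W\ge\ell\}$. This event does not depend on the first token, and $\mu(E_0)\le e^{-\ell}$. Consider the two rewards
$$R^\pm=\mathbf 1\{a_1=\pm\}\,\mathbf 1_{E_0}.$$

**Step 1: choose the answers.** Fix the method's random seed. Its *baseline run* has zero reward and exact answers. Under either $R^\pm$, return the baseline answer whenever it is within $\delta$ of the correct value. Otherwise return the correct value.

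**Step 2: bound the spread of information.** Fix one sign. Let $E_t$ consist of $E_0$ and all responses with a prefix at which an answer from the first $t$ passes differs from the baseline. Outside $E_t$, every label in pass $t+1$ agrees with the baseline.

An answer at $(h,a)$ can therefore differ only if $\mu(E_t\mid h,a)>\delta$. This implies $\mu(E_t\mid h)>\delta\mu_{\min}$. Including the terminal history in the maximum,
$$E_{t+1}\subseteq\Big\{\max_i\mu(E_t\mid h_i)>\delta\mu_{\min}\Big\}.$$
Doob's maximal inequality gives $\mu(E_{t+1})\le\mu(E_t)/(\delta\mu_{\min})$. Thus
$$\mu(E_n)\le e^{-\ell}(\delta\mu_{\min})^{-n}<1.$$
Every response passes through the root, so all root answers agree with the baseline. The output distribution of the first token is consequently the same for both rewards.

**Step 3: separate the targets.** By Jensen's inequality, the rewarded first token has soft action value at least $u\,\pi_k(E_0)\ge u/2$. The other token has value zero. The target therefore gives the rewarded token probability at least
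$$\tfrac12+\tfrac12\tanh(u/4)\ge\tfrac12+u/9.$$
By data processing and Pinsker's inequality, the KL error averaged over the two rewards is at least $2(u/9)^2\ge u^2/41$. Average over the seed and take the worse reward. □
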